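\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\EC}{EC$^2$}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pmin}{p_{\min}}
\newcommand{\bx}{\mathbf{x}}

\title{A Short Proof of Near-Optimality for\\ Bayesian Active Learning with Noisy Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit Bayesian active learning with noise, in which costly tests are chosen one after another until the best decision is known. Golovin, Krause and Ray stated that the expected cost of their greedy algorithm \EC{} is at most $2\ln(1/\pmin)+1$ times the optimum, where $\pmin$ is the smallest prior probability. Their argument combines a long derivative computation with a general theorem on adaptive submodular cover. That theorem later turned out to be false, and its known replacements give weaker bounds. We give a short, elementary and self-contained proof of the guarantee with its stated constant. The proof allows non-uniform costs, real-valued priors and correlated noise. Our main observation is that the \emph{expected} edge weight cut by a test is either zero or at least the weight of one edge. With this fact, Wolsey's classical analysis of greedy covering applies.
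\end{abstract}

\section{Introduction}

How much do we lose by choosing each experiment greedily, instead of planning the whole sequence? When observations are exact and the aim is to identify a hypothesis, the loss is at most a logarithmic factor~\cite{kpb,das04}. Golovin, Krause and Ray~\cite{gkr} reduced the case of noisy observations to \emph{Equivalence Class Determination}, where only the class of the true hypothesis must be found. Their algorithm \EC{} joins hypotheses of different classes by weighted edges and greedily cuts these edges. Their main theorem bounds its approximation ratio by $2\ln(1/\pmin)+1$.

The argument in~\cite{gkr} has two parts. The first shows that the weight of the cut edges is \emph{adaptive submodular}. It computes partial derivatives of the expected gain, bounds them through a chain of inequalities, integrates along a path, and passes from uniform to rational priors by duplicating hypotheses. A recent version by Nahiduzzaman et al.~\cite{recap} avoids the duplication but still bounds partial derivatives. The second part quotes a ratio of $1+\ln(Q/\eta)$ for greedy adaptive submodular cover~\cite{gk}, where $Q$ is the target value and $\eta$ is the smallest possible shortfall. Nan and Saligrama~\cite{ns} found an error in the proof of that bound, and Harris and Nagarajan~\cite{hn} gave a counterexample to its statement. Of the valid replacements, the bound of Esfandiari, Karbasi and Mirrokni~\cite{ekm} also depends on the number of tests. Al-Thani, Cui and Nagarajan~\cite{acn} obtain $4(1+\ln(Q/\eta))$ by comparing the greedy policy with truncations of the optimal one, which gives $8\ln(1/\pmin)+4$ for \EC. Hellerstein, Kletenik and Parthasarathy~\cite{hkp} recover $1+\ln(Q/\eta)$, but only for independent test outcomes, an assumption that fails here. We know of no earlier valid proof of the constant stated in~\cite{gkr}.

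In this paper we prove the theorem as stated, without using any outside result. We replace the first part by writing the expected gain as a sum of products of monotone quantities. We replace the second by a summation by parts and one integral. That method is Wolsey's~\cite{wolsey}. It was adapted to independent random outcomes by Deshpande, Hellerstein and Kletenik~\cite{dhk}. The closest earlier work is by Hellerstein and Kletenik~\cite{hk}, who used it, again for independent outcomes, to obtain a bound in terms of the ratio between the largest and the smallest nonzero expected gain. We observe that this kind of bound needs no independence, and that for \EC{} a nonzero expected gain is never smaller than the lightest edge.

\section{Greedy Testing in the Noiseless Case}\label{sec:greedy}

An unknown hypothesis $H$ is drawn from a finite set $\cH$ according to a prior $P$ with $\pmin:=\min_h P(h)>0$. Each test $t$ in a finite set $\cT$ has a cost $c(t)>0$ and returns the outcome $h(t)$ when $H=h$. A \emph{policy} $\pi$ is a decision tree that repeats no test along a path. If $\cT(\pi,h)$ is the set of tests it runs when $H=h$, its expected cost is
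\[
c(\pi):=\E\sum_{t\in\cT(\pi,H)}c(t).
\]
The \emph{version space} $V$ at a node of the tree consists of the hypotheses that agree with the outcomes seen so far. These are exactly the hypotheses that reach the node. Hence conditioning on the outcomes seen so far is the same as conditioning on $H\in V$.

We measure the remaining work by a nondecreasing set function $W:2^{\cH}\to\mathbb{R}_{\ge0}$, and call a policy \emph{feasible} if it always stops with $W(V)=0$. For a test $t$ and a nonempty set $S\subseteq\cH$, write $S_x:=\{h\in S:h(t)=x\}$. The \emph{gain} of $t$ on $S$ is the expected drop in $W$ when $t$ is run and $H$ is known to lie in $S$:
\begin{equation}\label{eq:gain}
\Delta_t(S):=W(S)-\sum_x\frac{P(S_x)}{P(S)}\,W(S_x).
\end{equation}
As long as $W(V)>0$, the \emph{greedy policy} runs a test maximizing $\Delta_t(V)/c(t)$, with ties broken arbitrarily.

\begin{theorem}\label{thm:greedy}
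Let $0<\eta\le Q$. Suppose that for every test $t$ and all nonempty sets $S'\subseteq S\subseteq\cH$,
\begin{itemize}
\item[\textup{(A)}] $\Delta_t(S')\le\Delta_t(S)$, and
\item[\textup{(B)}] either $\Delta_t(S)=0$ or $\eta\le\Delta_t(S)\le Q$.
\end{itemize}
If $\pi^*$ is any feasible policy, then the greedy policy $\pi$ is feasible and
$c(\pi)\le\bigl(1+\ln(Q/\eta)\bigr)\,c(\pi^*)$.
\end{theorem}

\begin{proof}
We first note a standard consequence of (A) (cf.~\cite{gk}): for every nonempty $S\subseteq\cH$,
\begin{equation}\label{eq:cover}
W(S)\ \le\ \E\Bigl[\,\sum_{t\in\cT(\pi^*,H)}\Delta_t(S)\ \Big|\ H\in S\Bigr].
\end{equation}
To see this, condition on $H\in S$, run $\pi^*$, and let $U$ be its current version space. The quantity $W(S\cap U)$ starts at $W(S)$ and ends at $0$. Given the outcomes so far, the next test $t$ lowers it in expectation by $\Delta_t(S\cap U)\le\Delta_t(S)$. Summing over the steps gives~\eqref{eq:cover}.

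In particular, some test has positive gain whenever $W(V)>0$. A test that has already been run has gain zero, so the greedy policy never repeats a test and is feasible.

Let $t_1,\dots,t_K$ be the tests that the greedy policy runs on $H$. Let $V_k$ be its version space just before $t_k$, and $V_{K+1}$ its final version space. Define the \emph{prices} $s_0:=0$ and $s_k:=c(t_k)/\Delta_{t_k}(V_k)$. The greedy rule says that
\begin{equation}\label{eq:price}
\frac1{s_k}=\max_{t\in\cT}\frac{\Delta_t(V_k)}{c(t)}\qquad(1\le k\le K),
\end{equation}
so (A) gives $s_0\le s_1\le\dots\le s_K$. We now charge the greedy cost to the tests of $\pi^*$:
\begin{align}
c(\pi)=\E\sum_{k=1}^K s_k\,\Delta_{t_k}(V_k)
&=\E\sum_{k=1}^K s_k\bigl(W(V_k)-W(V_{k+1})\bigr)\label{eq:one}\\
&=\E\sum_{k=1}^K (s_k-s_{k-1})\,W(V_k)\label{eq:two}\\
&\le\E\sum_{t\in\cT(\pi^*,H)}\ \sum_{k=1}^K (s_k-s_{k-1})\,\Delta_t(V_k).\label{eq:three}
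\end{align}
Line~\eqref{eq:two} is summation by parts, using $s_0=0$ and $W(V_{K+1})=0$. For the $k$th terms of the other two lines, condition on the node at which the greedy policy runs its $k$th test, if it runs one. This fixes $V_k$, $t_k$, $s_{k-1}$ and $s_k$, and is the same as conditioning on $H\in V_k$. Then~\eqref{eq:one} is the definition of the gain, and~\eqref{eq:three} is~\eqref{eq:cover} with $S=V_k$, multiplied by $s_k-s_{k-1}\ge0$.

Finally, fix the value of $H$ and a test $t$, and consider any $k$ with $\Delta_t(V_k)\ne0$. By (B) and~\eqref{eq:price},
\[
\eta\le\Delta_t(V_k)\le\min\{Q,\ c(t)/s_k\}.
\]
So the interval $(s_{k-1},s_k]$ lies in $(0,c(t)/\eta]$, and $\Delta_t(V_k)\le\min\{Q,c(t)/s\}$ for every $s$ in it. These intervals are disjoint, and therefore
\[
\sum_{k=1}^K (s_k-s_{k-1})\,\Delta_t(V_k)
\ \le\ \int_0^{c(t)/\eta}\min\Bigl\{Q,\frac{c(t)}{s}\Bigr\}\,ds
\ =\ \Bigl(1+\ln\frac Q\eta\Bigr)c(t).
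\]
Substituting this into~\eqref{eq:three} proves the theorem.
\end{proof}

Condition (A) is adaptive submodularity, required here of all subsets. Condition (B) is what separates Theorem~\ref{thm:greedy} from the false statement quoted in~\cite{gkr}: there $\eta$ is a lower bound on the nonzero values of $W$, while here it is a lower bound on the nonzero \emph{expected gains}. In the counterexample of~\cite{hn} the remaining work is always $0$ or $1$, but some expected gains lie strictly between $0$ and $1$.

\section{Equivalence Class Determination and the Guarantee for \EC}\label{sec:ecd}

\paragraph{The Equivalence Class Determination problem.}
Now $\cH$ is partitioned into classes, and any two hypotheses from different classes disagree on some test. A policy must continue until its version space lies within one class. We assume that there are at least two classes, since otherwise no test is needed.

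\paragraph{The \EC{} algorithm.}
Building on an idea of Dasgupta~\cite{das05}, Golovin, Krause and Ray join every two hypotheses $h,h'$ from different classes by an edge of weight $P(h)P(h')$. Let $W(S)$ be the total weight of the edges with both ends in $S$. This function is nondecreasing, and $W(S)=0$ exactly when $S$ lies within one class. The feasible policies of \S\ref{sec:greedy} are thus the policies that determine the class. Let $Q:=W(\cH)$ and let $\eta$ be the smallest weight of an edge, so that
\begin{equation}\label{eq:range}
\pmin^2\le\eta\le Q\le1.
\end{equation}
An edge is \emph{cut} once one of its ends has left the version space $V$. The objective $f_{EC}$ of~\cite{gkr} is the weight of the cut edges, namely $Q-W(V)$, and its expected increase under a test $t$ is $\Delta_t(V)$. Hence \EC, which maximizes this increase per unit cost, is exactly the greedy policy for $W$. We denote it by $\pi_{EC}$.

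\begin{proposition}\label{prop:ec}
The edge weight $W$ satisfies \textup{(A)} and \textup{(B)} with these values of $\eta$ and $Q$.
\end{proposition}

The reason for (B) is that a useful test must distinguish the two ends of some edge, and that edge is then cut whatever the outcome. Appendix~\ref{sec:proofs} proves each condition in one paragraph. Theorem~\ref{thm:greedy}, Proposition~\ref{prop:ec} and~\eqref{eq:range} together give the main theorem of~\cite{gkr} (Theorem~3 there), without its assumption that the prior is rational.

\begin{theorem}\label{thm:main}
For every instance of Equivalence Class Determination, with optimal policy $\pi^*$,
\[
c(\pi_{EC})\ \le\ \bigl(1+\ln(Q/\eta)\bigr)\,c(\pi^*)\ \le\ \bigl(2\ln(1/\pmin)+1\bigr)\,c(\pi^*).
\]
\end{theorem}

\section{Bayesian Active Learning with Noise}\label{sec:noise}

For completeness we recall the reduction of~\cite{gkr} that handles noise. A hypothesis $H$ and a noise variable $\Theta$ have an arbitrary joint prior $P$ with finite support. Together they determine the vector $\bx(H,\Theta)$ of all test outcomes. A decision $d$ incurs a loss $\ell(d,H)$. For each outcome vector $\bx$ of positive probability, fix a decision $d(\bx)$ minimizing $\E[\ell(d,H)\mid\bx]$. The task is to run tests until $d(\bx(H,\Theta))$ is known.

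Take the outcome vectors of positive probability as the hypotheses, and put two of them in the same class when they lead to the same decision. Distinct vectors disagree on some test, and a policy's behavior depends only on the outcome vector. The task is therefore an instance of Equivalence Class Determination with the same expected costs. Each vector has probability at least
\[
p'_{\min}:=\min\{P(h,\theta):P(h,\theta)>0\},
\]
so Theorem~\ref{thm:main} yields the guarantee for noisy observations (Theorem~4 of~\cite{gkr}).

\begin{theorem}\label{thm:noise}
Let $\pi_{EC}$ be \EC{} run on this instance, and let $\pi^*$ be a policy of least expected cost among those that always determine $d(\bx(H,\Theta))$. Then
\[
c(\pi_{EC})\le\bigl(2\ln(1/p'_{\min})+1\bigr)\,c(\pi^*).
\]
\end{theorem}

\section{Conclusions}

The guarantee that Golovin, Krause and Ray stated for \EC{} holds with its original constant, although the general covering theorem from which they derived it does not. Two properties of the expected gain suffice: it cannot grow as the version space shrinks, and it takes no value strictly between zero and the weight of the lightest edge. Theorem~\ref{thm:greedy} applies equally to any other objective whose gains are monotone and have such a gap.

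\appendix
\section{Additional Proofs}\label{sec:proofs}

The two lemmas below prove Proposition~\ref{prop:ec}. Fix a test $t$. As in~\cite{gkr}, we separate the edges according to whether their ends disagree on $t$. Let $D(S)$ be the total weight of the edges inside $S$ whose ends disagree. Then $W(S)=D(S)+\sum_xW(S_x)$, and~\eqref{eq:gain} becomes
\begin{equation}\label{eq:split}
\Delta_t(S)=D(S)+\sum_x W(S_x)\,\frac{P(S\setminus S_x)}{P(S)}.
\end{equation}

\begin{lemma}
The edge weight $W$ satisfies \textup{(A)}.
\end{lemma}

\begin{proof}
Put $g(S):=W(S)/P(S)$ and $g(\emptyset):=0$. We first check that $g$ is nondecreasing.\footnote{This is a familiar property: $2g(S)$ is the Gini impurity of $S$, weighted by $P(S)$.} Let $S$ be nonempty, let $h\notin S$, and let $m$ be the prior mass of the members of $S$ outside the class of $h$. Every edge inside $S$ has an end outside that class, so $W(S)\le mP(S)$, that is, $m\ge g(S)$. Hence
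\[
g(S\cup\{h\})=\frac{P(S)\,g(S)+P(h)\,m}{P(S)+P(h)}\ \ge\ g(S).
\]
Now write the term for $x$ in~\eqref{eq:split} as
\[
g(S_x)\cdot\Bigl(\frac1{P(S_x)}+\frac1{P(S\setminus S_x)}\Bigr)^{-1},
\]
where the second factor is read as $0$ if $S_x$ or $S\setminus S_x$ is empty. Enlarging $S$ can only enlarge $S_x$ and $S\setminus S_x$, so both factors are nonnegative and nondecreasing in $S$. The term $D(S)$ is nondecreasing as well, and therefore so is $\Delta_t(S)$.
\end{proof}

\begin{lemma}
The edge weight $W$ satisfies \textup{(B)}.
\end{lemma}

\begin{proof}
Suppose $\Delta_t(S)\ne0$. By~\eqref{eq:gain}, $S$ meets at least two classes and the outcome of $t$ is not constant on $S$. The graph on $S$ is complete multipartite with at least two parts, so it is connected. Hence the ends of some edge inside $S$ disagree on $t$. By~\eqref{eq:split} and~\eqref{eq:gain},
\[
\eta\le D(S)\le\Delta_t(S)\le W(S)\le Q.\qedhere
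\]
\end{proof}

\end{document}
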